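# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE $\ell_3$-CUBIC REGULARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

A short proof is given of the $\mathcal O(\epsilon^{-2})$ complexity theorem of Pang Tai and Bo Yu for the $\ell_3$-cubic regularization method. The model Hessians are assumed bounded and the objective values bounded below. Counting rejected steps also requires a limit on how fast the regularization parameter falls. We make explicit a smoothness condition, implied by a Lipschitz gradient, which the original statement omits, and we show that it cannot simply be dropped. The proof bounds the model error coordinate by coordinate and needs no estimate of the step length. All constants are explicit, and the order $n^{1/3}\epsilon^{-2}$ obtained for the number of successful iterations in dimension $n$ is attained.

**Keywords:** cubic regularization; $\ell_3$ norm; Cauchy condition; worst-case complexity.

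## 1. Introduction

The $\ell_3$-cubic regularization ($\ell_3$-CR) method [1] takes its trial steps from the model

$$C_k(s)=f_k+(g^k)^\top s+\frac12 s^\top H_ks+\frac{\omega_k}{6}\|s\|_3^3 \tag{1}$$

in order to solve

$$\min_{x\in\mathbb R^n}f(x), \tag{2}$$

where $f_k=f(x^k)$, $g^k=\nabla f(x^k)$ and $\omega_k>0$. The matrix $H_k$ is the Hessian at $x^k$ in [1]; here it may be any symmetric matrix. We write $\|\cdot\|$ for the Euclidean and spectral norms.

Cubic regularization goes back to Griewank [2] and to Nesterov and Polyak [3]. Cartis, Gould and Toint [4, 5] studied the adaptive Euclidean method and proved that steps satisfying only the Cauchy condition reach $\|g^k\|\le\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations. The main complexity result of [1], its Theorem 4, is the $\ell_3$ counterpart and is stated there without proof.

The closest proof we know is that of [4, 5]. It estimates the Cauchy decrease by a minimum of two terms and, in a separate lemma, the step length by a maximum of two terms. It then combines these estimates to bound the regularization parameter. The stepsize control framework of Toint [6] and Grapiglia et al. [7] takes a step bound as a hypothesis, which must still be verified for cubic models.

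We remove the step bound altogether. The excess of $f$ over the model is at most a sum of $n$ scalar terms of the form "quadratic minus cubic", and we replace each by its maximum. Together with the value of the model at one test point, this bounds the acceptance ratio directly.

The scalar maximization is not new. Nesterov [8] trades one power for another plus a constant in a similar way. Marumo and Takeda [9, Lemma 1] use it to eliminate the step length in regularized methods. Their methods have prescribed parameters and no acceptance test, and their analysis uses approximate stationarity for the subproblem, which the Cauchy condition does not provide. Our contribution is to apply the maximization inside the ratio test. The test-point estimate is a form of the classical Cauchy argument, and the final counting follows [5].

Section 2 contains the method, the theorem and its complete proof. Section 3 gives two examples concerning the hypotheses and constants, which the proof does not use. Section 4 concludes.

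## 2. The $\ell_3$-cubic regularization method and its complexity

We recall the method of [1]. Its regularization parameter, written there both as $M_k$ and as $\omega_k$, is kept positive, as the formula for the Cauchy point in [1] requires.

> **Algorithm 1** ($\ell_3$-CR). Choose $x^0$, $\omega_0>0$, $\gamma_2\ge\gamma_1>1$ and $0<\eta_1\le\eta_2<1$. For $k=0,1,\dots$, while $g^k\neq0$:
>
> 1. Find $s^k$ satisfying the Cauchy condition: $C_k(s^k)\le C_k(-\alpha g^k)$ for all $\alpha\ge0$.
> 2. Put $\delta_k=f_k-C_k(s^k)$ and $\rho_k=\big(f_k-f(x^k+s^k)\big)/\delta_k$.
> 3. Put $x^{k+1}=x^k+s^k$ if $\rho_k\ge\eta_1$, and $x^{k+1}=x^k$ otherwise.
> 4. Choose
> $$\omega_{k+1}\in\begin{cases}(0,\omega_k], & \rho_k>\eta_2,\\ [\omega_k,\gamma_1\omega_k], & \eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\omega_k,\gamma_2\omega_k], & \rho_k<\eta_1.\end{cases}$$

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k>\eta_2$. Apart from the evaluations at $x^0$, each iteration costs one function value and each successful iteration costs one gradient.

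Theorem 4 of [1] contains an undefined constant $\kappa_3$ and lists no quantitative smoothness assumption. Some such assumption is needed (Example 1). We assume that, for some $L>0$ and all $k$,

$$f(x^k+s^k)\le f_k+(g^k)^\top s^k+\frac L2\|s^k\|^2. \tag{3}$$

This holds if $\nabla f$ is $L$-Lipschitz, the setting of [5]. In particular, it holds with $L=\kappa_2$ if the Hessian bound $\kappa_2$ of [1] is understood to hold on all of $\mathbb R^n$.

**Theorem 1:** *Suppose that (3), $\|H_k\|\le\kappa_2$ and $f(x^k)\ge f_{\rm low}$ hold for all $k$. Let $\epsilon\in(0,1]$ and $\|g^0\|>\epsilon$, and let $j_1\le\infty$ be the first index with $\|g^{j_1+1}\|\le\epsilon$. Put*

$$\tau=(L+\kappa_2)\Big(\frac{2n}{1-\eta_2}\Big)^{1/3},\qquad R=\max\big(\kappa_2,\sqrt{\omega_0},\sqrt{\gamma_2}\,\tau\big),\qquad K=\frac{3R\,(f_0-f_{\rm low})}{\eta_1}.$$

*Then $j_1$ is finite, and the number $S$ of successful iterations among $0,\dots,j_1$ satisfies*

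$$S\le K\epsilon^{-2}. \tag{4}$$

*If, in addition, $\omega_{k+1}\ge\gamma_3\omega_k$ on every very successful iteration, for some $\gamma_3\in(0,1]$, then*

$$j_1+1\le\Big(1-\frac{\log\gamma_3}{\log\gamma_1}\Big)K\epsilon^{-2}+\frac1{\log\gamma_1}\log\max\Big(1,\frac{\gamma_2\tau^2}{\omega_0\epsilon}\Big). \tag{5}$$

**Proof.** Let $k\le j_1$, so that $\|g^k\|>\epsilon$, and put $r_k=\sqrt{\epsilon\omega_k}$. For any $r\ge\max(\kappa_2,r_k)$, compare $s^k$ with the step of Euclidean length $\epsilon/r$ along $-g^k$. Since $\|\cdot\|_3\le\|\cdot\|$, the Cauchy condition gives

$$\delta_k\ge\frac{\epsilon^2}{r}\Big(1-\frac{\kappa_2}{2r}-\frac{r_k^2}{6r^2}\Big)\ge\frac{\epsilon^2}{3r}. \tag{6}$$

Put $a=L+\kappa_2$. On $u\ge0$, the function $au^2/2-\omega_ku^3/6$ has maximum $2a^3/(3\omega_k^2)$, attained at $u=2a/\omega_k$. Hence, by (1) and (3),

$$f(x^k+s^k)-C_k(s^k)\le\sum_{i=1}^n\Big(\frac a2|s_i^k|^2-\frac{\omega_k}6|s_i^k|^3\Big)\le\frac{2na^3}{3\omega_k^2}=(1-\eta_2)\frac{\tau^3\epsilon^2}{3r_k^4}. \tag{7}$$

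The left side equals $(1-\rho_k)\delta_k$. If $r_k>\tau$, then $r_k>\kappa_2$, so (6) applies with $r=r_k$. Together with (7), it gives $1-\rho_k\le(1-\eta_2)(\tau/r_k)^3<1-\eta_2$. Thus

$$\epsilon\omega_k>\tau^2\ \Longrightarrow\ \rho_k>\eta_2\qquad(k\le j_1). \tag{8}$$

So $\omega_k$ can increase only when $\epsilon\omega_k\le\tau^2$, and then by a factor of at most $\gamma_2$. Therefore

$$\epsilon\omega_k\le\max(\epsilon\omega_0,\gamma_2\tau^2)\le R^2\qquad(k\le j_1+1). \tag{9}$$

We may now take $r=R$ in (6). Every successful iteration $k\le j_1$ lowers $f$ by at least $\eta_1\epsilon^2/(3R)$, and the others leave it unchanged. This proves (4). If $j_1$ were infinite, all late iterations would be unsuccessful, and $\omega_k\to\infty$ would contradict (9).

Finally, let $U=j_1+1-S$. Under the additional assumption, Step 4 and (9) give

$$\gamma_3^{S}\gamma_1^{U}\le\frac{\omega_{j_1+1}}{\omega_0}\le\max\Big(1,\frac{\gamma_2\tau^2}{\omega_0\epsilon}\Big).$$

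Taking logarithms bounds $U$. Adding $S$ and using (4) gives (5). $\square$

The bounds of [1, Theorem 4] follow with their constants exactly as printed.

**Corollary 2:** *Under the assumptions of Theorem 1, let $\kappa_3\ge\max(\tau,\tau^2)$ and*

$$\alpha_c=\Big[\frac92\max\big(\kappa_2,\sqrt{2\omega_0},\sqrt{2\gamma_2\kappa_3}\big)\Big]^{-1},\qquad \kappa_4=\frac{f_0-f_{\rm low}}{\eta_1\alpha_c}.$$

*Then $S\le\lceil\kappa_4\epsilon^{-2}\rceil$. Under the additional assumption involving $\gamma_3$, also $j_1+1\le\lceil\kappa_c\epsilon^{-2}\rceil$, where*

$$\kappa_c=\Big(1-\frac{\log\gamma_3}{\log\gamma_1}\Big)\kappa_4+\frac1{\log\gamma_1}\max\Big(1,\frac{\gamma_2\kappa_3^2}{\omega_0}\Big).$$

**Proof.** Since $\tau^2\le\kappa_3$, we have $K\le\frac23\kappa_4$. In the last term of (5), use $\log\max(1,z)\le z$, $\tau\le\kappa_3$ and $\epsilon^{-1}\le\epsilon^{-2}$. $\square$

**Remark.** The argument is not tied to our choice of the missing constant. Assumption (3) and the formula for $\tau$ serve only to prove (8), so (4) and (5) hold for every $\tau$ that satisfies (8).

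For instance, by analogy with [5], $\kappa_3$ may be intended as a threshold such that $\sqrt{\omega_k\|g^k\|}>\kappa_3$ forces a very successful iteration, with $\sqrt{2\gamma_2}\,\kappa_3$ in $\alpha_c$. That version follows by taking $\tau=\kappa_3$.

Likewise, suppose that $f(x^k+s^k)$ exceeds the quadratic part of $C_k(s^k)$ by at most $L_H\|s^k\|_3^3/6$, as it does for some $L_H$ when $H_k$ is an exact Lipschitz Hessian. Then $\omega_k\ge L_H$ gives $\rho_k\ge1$, so $\tau=\sqrt{L_H}$ works without (3).

## 3. Examples

In both examples $H_k$ is the exact Hessian and $s^k$ minimizes $C_k$ globally.

**Example 1 (assumption (3) cannot simply be dropped).** Let $n=1$ and $\gamma_1=\gamma_2=4$. For $k\ge0$, put

$$x^k=\sum_{i=1}^k\frac1i,\qquad g^k=-(k+1)^{-1/4},\qquad \omega_k=2(k+1)^{7/4},\qquad f_k=-\frac{2\eta_1}3\sum_{i=1}^k i^{-5/4}.$$

The points $x^k$ increase to infinity. A partition of unity therefore gives a smooth $f$ equal to $f_k+g^k(x-x^k)$ near each $x^k$. Then $H_k=0$, and $\{f_k\}$ is bounded below.

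The model is minimized at $s^k=1/(k+1)$, with $\delta_k=\frac23(k+1)^{-5/4}$ and $\rho_k=\eta_1$. Since $\omega_k\le\omega_{k+1}\le4\omega_k$, these sequences form a run of Algorithm 1 in which every iteration is successful. However, $|g^k|\le\epsilon$ requires $k+1\ge\epsilon^{-4}$.

**Example 2 (the order $n^{1/3}\epsilon^{-2}$ is attained).** Let $n\ge2$, $\eta_1=\eta_2=3/4$, $\gamma_1=\gamma_2=2$, $\omega_0=1$ and $x^0=0$. For a large integer $p$, put $W=2^p$, define $G$ by $\sqrt2\,(GW)^{3/2}=n-1$, and put $\epsilon=G/2$.

Choose a smooth $\varphi$ with $0\le\varphi''\le1$ that equals $1-Gy$ for $y\le1/G$ and is constant for $y\ge1/G+2G$. Let

$$f(x)=\varphi(x_1)+\sum_{i=2}^n\frac{\cos(\pi Wx_i)}{(\pi W)^2}.$$

We may take $L=\kappa_2=1$. For large $p$ we have $G\le1/2$ and $f(0)-\inf f\le2$, so Theorem 1 gives $S\le32\sqrt2\,n^{1/3}\epsilon^{-2}$.

Let $\omega\in\{1,2,4,\dots,W\}$ and $t=\sqrt{2G/\omega}$. Consider a point with $x_1+t\le1/G$ and $x_2,\dots,x_n\in(2/W)\mathbb Z$. There the gradient is $-Ge_1$ and the Hessian is $\operatorname{diag}(0,-1,\dots,-1)$, so $s=(t,2/\omega,\dots,2/\omega)$ minimizes the model.

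This step leaves every cosine unchanged. The actual decrease is $Gt$, and the predicted decrease is $\frac23\big(Gt+(n-1)/\omega^2\big)$. Their ratio is

$$\rho=\frac{3/2}{1+(W/\omega)^{3/2}}.$$

Thus the first $p$ iterations are unsuccessful and raise $\omega$ to $W$. At that value $\rho=3/4$, so the step is accepted and we may keep $\omega=W$. Each such step lowers $\varphi$, which starts at $1$, by $Gt=(n-1)/W^2$. The gradient norm remains $2\epsilon$ while $x_1\le1/G$. Consequently,

$$S\ge\Big\lfloor\frac{W^2}{n-1}\Big\rfloor=\big\lfloor2^{-8/3}(n-1)^{1/3}\epsilon^{-2}\big\rfloor .$$

## 4. Conclusion

Under the hypotheses of [1, Theorem 4] and the smoothness condition (3), the complexity bounds for the $\ell_3$-CR method follow from the two one-line estimates (6) and (7) and the usual counting. No lemma on the step length is needed. Example 2 shows that this shortcut loses nothing in the order of the bound on successful iterations, in either $\epsilon$ or $n$.
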